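\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conjecture}[thm]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cY}{\mathcal{Y}}

\title{\large\bf Joint Moments of Orthogonal and Symplectic Characteristic Polynomials \& Derivatives of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study joint moments of the characteristic polynomial of a Haar distributed matrix in $Sp(2N)$ or $SO(2N)$ and its derivatives at the symmetry point. Earlier asymptotic formulae keep the orders of the derivatives fixed. We prove a formula that is uniform in the orders, which may depend on $N$ in any way. The exponents are fixed real numbers subject to one inequality, which holds in particular when they are non-negative. We also show that derivatives of large order contribute an elementary factor, whatever the signs of their exponents. When the exponents and the remaining orders are fixed, the relative error is $O(1/k)$ uniformly in $N$, where $k$ is the least of the large orders. The factor remains correct for exponents of size $o(k^{1/3})$, and we show that this range is sharp. The proofs rest on an estimate for weighted Jacobi ensembles, valid for every $\beta>0$.
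\end{abstract}

\tableofcontents

\section{Motivation}
For a Haar distributed element $U$ of $Sp(2N)$ or $SO(2N)$, with eigenvalues $e^{\pm i\theta_1},\ldots,e^{\pm i\theta_N}$, put
\begin{equation}\label{eq:psi}
\Lambda(z)=\prod_{j=1}^N\left(1-2z\cos\theta_j+z^2\right),\qquad \psi(\theta)=\Lambda(e^{-i\theta}).
\end{equation}
Given non-negative integers $\bk=(k_0,\ldots,k_m)$ with $k_0=0$, and real numbers $\bh=(h_0,\ldots,h_m)$, consider the joint moment
\begin{equation*}
\mathfrak{L}_N(\bk,\bh)=\E\left[\prod_{i=0}^m\left|\psi^{(k_i)}(0)\right|^{h_i}\right].
\end{equation*}
Our aim is to find its asymptotics as $N\to\infty$ with no restriction on the orders $k_1,\ldots,k_m$.

\subsection{Joint Moments \& L-functions}
According to Katz and Sarnak \cite{KatzSarnak} and Keating and Snaith \cite{KeatingSnaith}, the behaviour of $\psi$ near $0$ models that of a symplectic or even orthogonal family of L-functions near the central point. The matrix size $2N$ plays the role of the logarithm of the conductor. Thus $\mathfrak L_N$ predicts moments of central derivatives. For integer exponents it was studied by Altu\u{g}, Bettin, Petrow, Rishikesh and Whitehead \cite{ABPRW} and by Andrade and Best \cite{AndradeBest}.

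Gunes \cite[Theorem 1.1]{Gunes} treated real exponents for $Sp(2N)$, with $\bk=(0,2)$ and $\bh=(s-h,h)$.\footnote{The first exponent is printed as $2s-h$ in \cite{Gunes}, but the formulae there correspond to $s-h$. We follow the normalization of \cite{ABKSW}.} He proved that $\mathfrak L_N/N^{s(s+1)/2+2h}$ converges when $0\le h<\lceil s+\frac12\rceil$, and described the limit through a Painlev\'e III equation. Assiotis, Gunes, Keating and Wei \cite[Theorem 1.3]{AGKW} proved convergence for any fixed orders and non-negative exponents, assuming $h_0>\frac12$ for $SO(2N)$. For $\bk=(0,2)$, Assiotis, Bothner, Keating, Simm and Wei \cite[Theorems 1.3 and 1.5]{ABKSW} extended both the convergence and the Painlev\'e representation to $s>-\frac32$, $\Re h<s+\frac32$ for $Sp(2N)$, and to $s>-\frac12$, $\Re h<s+\frac12$ for $SO(2N)$.

In all of these works the orders stay fixed as $N\to\infty$. Derivatives of high order have been studied for other purposes, such as non-vanishing at the central point \cite{MichelVanderKam} and the spacing of zeros \cite{FarmerRhoades,PemantleSubramanian}. To our knowledge, however, the asymptotics of $\mathfrak L_N$ with real exponents were not known for any orders growing with $N$.

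\subsection{Main Results}
Let $a=\frac12$ for $Sp(2N)$ and $a=-\frac12$ for $SO(2N)$, and write $G$ for the Barnes function. Selberg's integral gives, for $s>-1-a$ (see \cite{KeatingSnaith,ABKSW} for equivalent forms),
\begin{equation}\label{eq:KS}
\E\left[|\psi(0)|^s\right]\sim g(s)N^{s^2/2+as},\qquad g(s)=\frac{(2\pi)^{s/2}}{2^{s^2/2+2as}}\,\frac{G(1+a)}{G(1+a+s)}.
\end{equation}
For $\alpha>-1$, let $B_1<B_2<\cdots$ be the Bessel point process with parameter $\alpha$, normalized as in \eqref{eq:hardedge} below, and set
\begin{equation*}
\rho_k(\alpha)=\frac{d^k}{dz^k}\bigg|_{z=0}\;e^z\prod_{j\ge1}\left(1+\frac{z^2}{B_j}\right).
\end{equation*}
Finally, let $\Theta(t)=t/(1-e^{-t})$, with $\Theta(0)=1$, and
\begin{equation*}
\Theta_N(\bk,\bh)=\prod_{i=0}^m\Theta\left(\frac{k_i}{N}\right)^{ah_i}\prod_{i,l=0}^m\Theta\left(\frac{k_i+k_l}{2N}\right)^{h_ih_l/2}.
\end{equation*}

\begin{thm}\label{thm:uniform}
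Fix $m$ and real numbers $h_0,\ldots,h_m$ such that
\begin{equation}\label{eq:range}
h_0+\sum_{i=1}^m\min(h_i,0)>-1-a,
\end{equation}
and let $s=\sum_ih_i$. Then
\begin{equation*}
\mathfrak c(\bk,\bh):=g(s)\,\E\left[\prod_{i=1}^m\rho_{k_i}(s+a)^{h_i}\right]
\end{equation*}
is finite and positive for every $\bk$. As $N\to\infty$,
\begin{equation*}
\mathfrak L_N(\bk,\bh)=(1+o(1))\,\mathfrak c(\bk,\bh)\,\Theta_N(\bk,\bh)\,N^{s^2/2+as+\sum_ik_ih_i},
\end{equation*}
uniformly over all non-negative integers $k_1,\ldots,k_m$.
\end{thm}

\begin{rmk}
For $\bk=(0,2)$ and $\bh=(s-h,h)$, condition \eqref{eq:range} says that $s>-1-a$ and $h<s+1+a$. Also $\rho_2=1+M/2$, where $M=4\sum_jB_j^{-1}$ is the random variable of \cite{Gunes}. So Theorem \ref{thm:uniform} contains the three convergence theorems quoted above, for real exponents. We do not add to their Painlev\'e representations. The theorem shows that the fixed-order formula remains true whenever $\max_ik_i=o(N)$. For $Sp(2N)$ and positive exponents this condition is also necessary, since $\Theta$ is strictly increasing.
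\end{rmk}

Our second result evaluates the contribution of the large orders in closed form. It holds for every $N$ and allows the exponents to vary. Split $\{0,\ldots,m\}$ into a set $I$ containing $0$ and a non-empty set $J$, and let
\begin{equation}\label{eq:split}
K=\max_{i\in I}k_i,\qquad k_*=\min_{i\in J}k_i,\qquad s_I=\sum_{i\in I}h_i,\qquad H\ge m+1+\sum_{i=0}^m|h_i|.
\end{equation}
We write $\bk_I,\bh_I$ for the restrictions of $\bk,\bh$ to $I$.

\begin{thm}\label{thm:factor}
There is an absolute constant $C$ with the following property. Let $N\ge1$, let the $h_i$ be real, and suppose that $\mathfrak L_N(\bk_I,\bh_I)<\infty$ and $k_*\ge CH^2$. Then, with $r_i=e^{-k_i/(2N)}$,
\begin{equation}\label{eq:factor}
\frac{\mathfrak L_N(\bk,\bh)}{\mathfrak L_N(\bk_I,\bh_I)}=e^{\eta}\prod_{i\in J}\frac{(2N)^{k_ih_i}}{(1-r_i)^{s_Ih_i}(1-r_i^2)^{ah_i}}\prod_{i,l\in J}(1-r_ir_l)^{-h_ih_l/2},
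\end{equation}
where $|\eta|\le CH^2(H+K)/k_*$.
\end{thm}

The rate $1/k_*$ cannot be improved. Indeed, on $Sp(2N)$ one has $\E[\Lambda(z)]=\sum_{j=0}^Nz^{2j}$, so that $\E|\psi^{(k)}(0)|=\sum_{j=1}^N(2j)^k$ by \eqref{eq:Dk} below. In this example $e^\eta\to k/(k+1)$ as $N\to\infty$. For a single derivative the two theorems give the following.

\begin{cor}\label{cor}
Fix real $s,h$ with $h<s+1+a$. If $k$ and $N$ tend to infinity, at any relative speed, then
\begin{equation*}
\E\left[|\psi(0)|^{s-h}|\psi^{(k)}(0)|^h\right]\sim\frac{g(s-h)\,N^{(s-h)^2/2+a(s-h)}\,(2N)^{kh}}{\left(1-e^{-k/(2N)}\right)^{h(s-h)}\left(1-e^{-k/N}\right)^{h^2/2+ah}}.
\end{equation*}
Moreover, for fixed $\alpha>-1$ and real $h<\alpha+1$, as $k\to\infty$,
\begin{equation*}
\E\left[\rho_k(\alpha)^h\right]=\frac{G(1+\alpha)}{G(1+\alpha-h)}\left(\frac{2^k(4/k)^{\alpha}}{\sqrt{2\pi}}\right)^h\left(\frac k8\right)^{h^2/2}\left(1+O\left(\frac1k\right)\right).
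\end{equation*}
\end{cor}

We will work with the following generalization of the eigenvalue laws.

\begin{defn}
For $\beta>0$ and $a,b>-1$, the Jacobi ensemble $\mu_N^{(\beta,a,b)}$ is the probability measure on $(0,1)^N$ with density proportional to
\begin{equation*}
\prod_{j=1}^Nx_j^a(1-x_j)^b\prod_{j<l}|x_j-x_l|^\beta.
\end{equation*}
\end{defn}

In Section 2 we show that $|\psi^{(k)}(0)|$ is close to $(2N)^k\Lambda(e^{-k/(2N)})$, and we compute moments of the latter. The comparison uses the saddle point method in the manner of Hayman \cite{Hayman}; Pemantle and Subramanian \cite{PemantleSubramanian} used a saddle point analysis for high derivatives of an entire function with Poisson zeros. The moments come from the loop equation, as in Johansson \cite{Johansson}. The idea of testing that equation against high powers of the Stieltjes transform is taken from Bourgade, Mody and Pain \cite{BMP}. For fixed $r_i<1$, the resulting product is of the type known from the asymptotics of Toeplitz+Hankel determinants \cite{DIK}. The positivity of the expansion \eqref{eq:Dk} was already used in \cite{AGKW}. What we add is that, because of this positivity, the loop equation can be used under the measure weighted by the derivatives themselves, with bounds that do not depend on their orders. This is what allows exponents of either sign.

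The usual dictionary turns Corollary \ref{cor} into the following prediction, which we do not prove. It is a high-order counterpart of \cite[Conjecture 1.4]{Gunes}, and $a_s$ is the Euler product given there.

\begin{conjecture}
Fix $0\le h\le s$, and let $k\to\infty$ with $k=o(\log T)$. Then the average of $|L(\frac12,\chi_d)|^{s-h}|L^{(k)}(\frac12,\chi_d)|^h$ over fundamental discriminants $|d|\le T$ is asymptotic to
\begin{equation*}
a_s\,g(s-h)\,2^{h(k+s-h)}\,k^{-h(2s+1-h)/2}\left(\tfrac12\log T\right)^{s(s+1)/2+kh},
\end{equation*}
where $g$ is taken with $a=\frac12$.
\end{conjecture}

For bounded $K$, Theorem \ref{thm:factor} is an asymptotic formula as long as $H=o(k_*^{1/3})$. Our last result shows that this range is sharp, and finds the correction at its edge.

\begin{thm}\label{thm:crossover}
In Theorem \ref{thm:factor} take $\bk=(0,k)$, $I=\{0\}$ and $h_0\ge0$. Suppose that
\begin{equation*}
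k\to\infty,\qquad \frac kN\to0,\qquad \frac{h_0}{k^{1/3}}\to\sigma\in[0,\infty),\qquad \frac{h_1}{k^{1/3}}\to\gamma\in\mathbb R.
\end{equation*}
Then
\begin{equation*}
\eta\longrightarrow-\gamma\sigma^2-\frac\gamma2\left(\sigma+\frac\gamma2\right)^2.
\end{equation*}
In particular the limit is non-zero whenever $\gamma\neq0$.
\end{thm}

\section{Proof of Theorems \ref{thm:uniform} and \ref{thm:factor}}

By the Weyl integration formula (see \cite{Forrester}), the points $x_j=\sin^2(\theta_j/2)$ have law $\mu_N^{(2,a,a)}$ with $a=\pm\frac12$. Until Theorem \ref{thm:factor} is proved, we let them have any law $\mu_N^{(\beta,a,b)}$, and we keep the definitions \eqref{eq:psi}. The constants $C,c>0$ and the implied constants depend only on $\beta,a,b$ unless we say otherwise, and may change between occurrences.

Put $y(t)=\sinh^2(t/2)$. Then
\begin{equation}\label{eq:product}
\Lambda(e^{\pm t})=e^{\pm Nt}\prod_{j=1}^N4\left(x_j+y(t)\right).
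\end{equation}
The function $y$ has non-negative Taylor coefficients and a double zero at the origin. Writing $[t^k]$ for the coefficient of $t^k$ and $e_n$ for the elementary symmetric polynomials, we obtain
\begin{equation}\label{eq:Dk}
\begin{split}
D_k:=\frac{|\psi^{(k)}(0)|}{(2N)^k}&=\frac{k!}{(2N)^k}[t^k]\Lambda(e^t)\\
&=\frac{k!\,\Lambda(1)}{(2N)^k}\sum_{0\le n\le k/2}[t^k]\left(e^{Nt}y(t)^n\right)e_n\left(x_1^{-1},\ldots,x_N^{-1}\right).
\end{split}
\end{equation}
Thus $D_k$, and $\Lambda(r)$ for $0<r\le1$, are non-zero polynomials in $x_1,\ldots,x_N$ with non-negative coefficients and degree at most one in each variable. Every such polynomial $P$ satisfies the first of the inequalities
\begin{equation}\label{eq:euler}
0\le x_j\partial_j\log P\le1,\qquad \sum_{j=1}^N\left|x_j\partial_j\log\frac{D_k}{D_0}\right|\le\frac k2.
\end{equation}
The second holds because $D_k/D_0$ is a polynomial in the $x_j^{-1}$ with non-negative coefficients and total degree at most $k/2$.

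Keep the notation \eqref{eq:split}. Let $F=\prod_{i\in I}D_{k_i}^{h_i}$ and $\kappa=1-\beta/2$, and for $\mathbf r\in(0,1)^J$ define
\begin{equation*}
\mathcal G(\mathbf r)=\left(\prod_{i\in J}(1-r_i)^{(a+\kappa/2+s_I)h_i}(1+r_i)^{(b+\kappa/2)h_i}\prod_{i,l\in J}(1-r_ir_l)^{h_ih_l/2}\right)^{-2/\beta}.
\end{equation*}
Theorem \ref{thm:factor} is the case $\beta=2$, $a=b=\pm\frac12$ of the next statement.

\begin{thm}\label{thm:jacobi}
Let $\beta>0$ and $a,b>-1$. There is $C_0=C_0(\beta,a,b)$ such that, if $\E[F]<\infty$ and $k_*\ge C_0H^2$, then for $r_i=e^{-k_i/(2N)}$,
\begin{equation*}
\E\left[F\prod_{i\in J}D_{k_i}^{h_i}\right]=\E[F]\,\mathcal G(\mathbf r)\exp\left(O\left(\frac{H^2(H+K)}{k_*}\right)\right).
\end{equation*}
\end{thm}

For $H\ge1$, call a function $w$ on $(0,1)^N$ an \emph{$H$-weight} if it is positive, $C^1$ and integrable against $\mu_N^{(\beta,a,b)}$, and $|x_j\partial_j\log w|\le H$ for all $j$. We write $\E_w[\,\cdot\,]=\E[w\,\cdot\,]/\E[w]$, and $\|\cdot\|_p$ for the corresponding $L^p$ norm. For $\Re t>0$ define
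\begin{equation*}
Y(t)=\frac{d}{dt}\log\Lambda(e^{-t})=-N+\frac{\sinh t}{2}\sum_{j=1}^N\frac1{x_j+y(t)},\qquad X(t)=Y(t)\sinh t,
\end{equation*}
and the vector field
\begin{equation*}
V_t=\sum_{j=1}^Nv_t(x_j)\partial_j,\qquad v_t(x)=\frac{x(1-x)}{x+y}=1+y-x-\frac{y(1+y)}{x+y}.
\end{equation*}
We drop the argument $t$ when no confusion is possible. Note that $4y(1+y)=\sinh^2t$, and that $x+y\ne0$ for $x\in[0,1]$. We begin with the loop equation.

\begin{prop}\label{prop:loop}
Let $w$ be an $H$-weight, $\Re t>0$ and $\phi\in C^1([0,1]^N)$. Then
\begin{equation}\label{eq:loop}
\E_w\left[\phi\left(\frac\beta2Y(2N+Y)+A_t+V_t\log w\right)+V_t\phi\right]=0,
\end{equation}
where
\begin{equation*}
A_t=\sum_{j=1}^N\frac{(a+\kappa)(1-x_j)-(b+\kappa)x_j}{x_j+y}-\kappa\sum_{j=1}^N\frac{x_j(1-x_j)}{(x_j+y)^2}.
\end{equation*}
\end{prop}

\begin{proof}
Suppose first that $\phi$ has compact support in the open cube. Integration by parts gives $\E_w[\phi(\mathcal D+V_t\log w)+V_t\phi]=0$, where
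\begin{equation*}
\mathcal D=\frac\beta2\sum_{j,l}\frac{v_t(x_j)-v_t(x_l)}{x_j-x_l}+\kappa\sum_jv_t'(x_j)+\sum_j\frac{a(1-x_j)-bx_j}{x_j+y}
\end{equation*}
and the diagonal terms of the double sum are read as $v_t'(x_j)$. The double sum equals
\begin{equation*}
-N^2+y(1+y)\Big(\sum_j\frac1{x_j+y}\Big)^2=Y(2N+Y),
\end{equation*}
and the other terms add up to $A_t$.

For general $\phi$, multiply by $\prod_j\chi\big(L^{-1}\log\frac{x_j}{1-x_j}\big)$, where $\chi$ is smooth and compactly supported with $\chi(0)=1$. Applying $V_t$ to this factor gives a function that tends to zero uniformly as $L\to\infty$. All other functions in \eqref{eq:loop} are bounded for fixed $N$ and $t$, so dominated convergence applies.
\end{proof}

The next estimate is the main tool of the paper. It holds in the truncated sector
\begin{equation*}
S=\left\{t\in\mathbb C:\ |\Im t|\le\Re t,\ \ \Re t\ge\frac1{4N}\right\}.
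\end{equation*}

\begin{prop}\label{prop:rigid}
For every $H$-weight, every $t\in S$ and every $p\ge1$,
\begin{equation*}
\|X(t)\|_p\le C(H+\sqrt p).
\end{equation*}
\end{prop}

\begin{proof}
Let $\tau=\Re t$ and $z=e^{-t}$. Then $\big|z-|z|\big|\le\tau e^{-\tau}\le1-|z|$. Hence, for $|\zeta|=1$, the ratio of $|1-z\zeta|$ to $\big|1-|z|\zeta\big|$ lies in $[\frac12,2]$. If $x=\sin^2(\theta/2)$, then $4z(x+y(t))=(1-ze^{i\theta})(1-ze^{-i\theta})$. It follows that
\begin{equation*}
|x+y(t)|\asymp x+y(\tau)\qquad(0\le x\le1).
\end{equation*}
Taking $x=0$ and $x=1$ gives $|\sinh t|\asymp\sinh\tau$. With $\zeta$ running over the points $e^{\pm i\theta_j}$, we also have
\begin{equation*}
\Re\left(N+Y(t)\right)=\frac12\sum_\zeta\frac{1-|z|^2}{|1-z\zeta|^2}\asymp N+Y(\tau)=\frac{\sinh\tau}2\sum_j\frac1{x_j+y(\tau)}.
\end{equation*}
Therefore $\Pi:=2N+Y(t)$ satisfies
\begin{equation*}
|\Pi|\ge N,\qquad \sum_j\frac1{|x_j+y|}\le\frac{C|\Pi|}{|\sinh t|}.
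\end{equation*}
Since $x\le C|x+y|$, this gives $|A_t|+|V_t\log w|\le CH|\Pi|/|\sinh t|$. Since $x\,y(\tau)(1+y(\tau))\le(x+y(\tau))^2$, it also gives
\begin{equation}\label{eq:VX}
|V_tX|+|V_t\overline X|\le|\sinh t|^2\sum_j\frac{x_j}{|x_j+y|^3}\le\frac{C|\Pi|}{|\sinh t|}.
\end{equation}

Now let $p$ be a positive integer and use \eqref{eq:loop} with $\phi=\overline X{}^{\,p}X^{p-1}\sinh t/\Pi$. Then $\phi Y\Pi=|X|^{2p}$, and by \eqref{eq:VX},
\begin{equation*}
|V_t\phi|\le Cp|X|^{2p-2}+\frac{C|X|^{2p-1}}{N|\sinh t|}.
\end{equation*}
As $N|\sinh t|\ge N\tau\ge\frac14$, we arrive at
\begin{equation*}
\E_w|X|^{2p}\le CH\,\E_w|X|^{2p-1}+Cp\,\E_w|X|^{2p-2}.
\end{equation*}
These moments are finite because $X$ is bounded. H\"older's inequality yields $\|X\|_{2p}^2\le CH\|X\|_{2p}+Cp$. This proves the claim for even integers, and the general case follows by monotonicity of the norms.
\end{proof}

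We can now compute moments of $\Lambda$ at points inside the unit disc.

\begin{prop}\label{prop:inside}
Suppose that $\E[F]<\infty$. For $i\in J$, let $t_i\ge\frac1{2N}$ and $r_i=e^{-t_i}$. Then
\begin{equation*}
\E\left[F\prod_{i\in J}\Lambda(r_i)^{h_i}\right]=\E[F]\,\mathcal G(\mathbf r)\exp\left(O\left(\frac{H^2(H+K)}{N\min_it_i}\right)\right).
\end{equation*}
\end{prop}

\begin{proof}
For $0\le\lambda\le1$, the function $w_\lambda=F\prod_{i\in J}\Lambda(r_i)^{\lambda h_i}$ is an $H$-weight by \eqref{eq:euler}. In this proof $t$ and $u$ are real and at least $\frac1{2N}$.

\textbf{Step 1:} We separate the main term in \eqref{eq:loop}. The second expression for $v_t$ gives
\begin{equation*}
\sum_jv_t(x_j)=\frac N2(1+e^{-t})-\frac{X(t)}2-\sum_jx_j.
\end{equation*}
Taking a divided difference in $y$, we get
\begin{equation*}
V_t\log\Lambda(e^{-u})=\sum_j\frac{x_j(1-x_j)}{(x_j+y(t))(x_j+y(u))}=\frac{2N}{e^{t+u}-1}+\Delta(t,u),
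\end{equation*}
where
\begin{equation*}
\Delta(t,u)=\frac{X(u)-X(t)}{2(y(u)-y(t))},
\end{equation*}
extended by continuity to $u=t$. Directly from the definition of $X$,
\begin{equation*}
V_t\log D_0=\sum_j\frac{1-x_j}{x_j+y}=\frac{2N}{e^t-1}+\frac X{2y},\qquad \sum_j\frac{x_j}{x_j+y}=\frac{2N}{e^t+1}-\frac X{2(1+y)}.
\end{equation*}
Using $\frac2{e^{2t}-1}=\frac1{e^t-1}-\frac1{e^t+1}$, we conclude that
\begin{equation}\label{eq:decomp}
\frac\beta2Y(2N+Y)+A_t+V_t\log w_\lambda=\beta N\left(Y(t)+\mathfrak m_\lambda(t)\right)+\mathcal E_\lambda(t),
\end{equation}
where
\begin{align*}
\mathfrak m_\lambda(t)&=\frac2\beta\left(\frac{a+\kappa/2+s_I}{e^t-1}-\frac{b+\kappa/2}{e^t+1}+\lambda\sum_{i\in J}\frac{h_i}{e^{t+t_i}-1}\right),\\
\mathcal E_\lambda(t)&=\frac\beta2Y^2+\frac{(a+\kappa+s_I)X}{2y}+\frac{(b+\kappa)X}{2(1+y)}-\kappa\Delta(t,t)\\
&\qquad+\lambda\sum_{i\in J}h_i\Delta(t,t_i)+V_t\log\frac F{D_0^{s_I}}.
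\end{align*}

\textbf{Step 2:} We claim that, under $w_\lambda$,
\begin{equation}\label{eq:Ebound}
\|\mathcal E_\lambda(t)\|_2\le\frac{CH(H+K)}{y(t)}\le\frac{4CH(H+K)}{t^2}.
\end{equation}
The first three terms of $\mathcal E_\lambda$ are covered by Proposition \ref{prop:rigid}, since $Y^2\le X^2/(4y)$. By \eqref{eq:euler}, the last term is at most $HK/(2y)$ in absolute value. It remains to prove that $\|\Delta(t,u)\|_2\le CH/y(t)$.

If $|y(u)-y(t)|\ge y(t)/2$, this follows from Proposition \ref{prop:rigid}. For the other case, note that the disc with centre $t$ and radius $t/2$ lies in $S$. So Cauchy's formula gives $\|X'(t)\|_2\le CH/t$, and since $t\sinh t\ge4y$ we get $\|dX/dy\|_2\le CH/y$. Integrating between $y(t)$ and $y(u)$ proves the claim.

\textbf{Step 3:} Taking $\phi=1$ in \eqref{eq:loop} gives
\begin{equation*}
-\E_{w_\lambda}[Y(t)]=\mathfrak m_\lambda(t)+\frac{\E_{w_\lambda}[\mathcal E_\lambda(t)]}{\beta N}.
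\end{equation*}
Moreover,
\begin{equation*}
\frac d{d\lambda}\log\E[w_\lambda]=\sum_{i\in J}h_i\,\E_{w_\lambda}[\log\Lambda(r_i)],\qquad \log\Lambda(r_i)=-\int_{t_i}^\infty Y(t)\,dt.
\end{equation*}
Fubini's theorem applies because $|Y(t)|\le2N/(e^t-1)$. The integrals of $\mathfrak m_\lambda$ are elementary, and we obtain the identity
\begin{equation}\label{eq:exact}
\log\frac{\E[w_1]}{\E[F]}=\log\mathcal G(\mathbf r)+\frac1{\beta N}\sum_{i\in J}h_i\int_0^1\int_{t_i}^\infty\E_{w_\lambda}[\mathcal E_\lambda(t)]\,dt\,d\lambda.
\end{equation}
The proposition now follows from \eqref{eq:Ebound}.
\end{proof}

Next we compare derivatives with values inside the disc. For $k\ge1$ let $u=k/(2N)$, and put
\begin{equation*}
R_k=\frac{D_k}{\Lambda(e^{-u})},\qquad \cY_k=1+\sup_{|t-u|\le u/4}u|Y(t)|.
\end{equation*}
The circle $|t-u|=u/2$ lies in $S$, and $|\sinh t|\ge u/2$ on it. By Cauchy's formula, $\cY_k-1$ is at most four times the average of $|X|$ over this circle. Hence, for every $H$-weight,
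\begin{equation}\label{eq:Ymoments}
\|\cY_k\|_p\le C(H+\sqrt p)\qquad(p\ge1).
\end{equation}
The following estimates are deterministic.

\begin{prop}\label{prop:saddle}
We have $|R_k-1|\le C\cY_k^2/k$. If $\cY_k\le\sqrt k$, then more precisely
\begin{equation}\label{eq:saddle}
R_k=1-\frac{u^2Y(u)^2}{2k}+O\left(\frac{\cY_k}k+\frac{\cY_k^3}{k^{3/2}}\right).
\end{equation}
\end{prop}

\begin{proof}
Let $\Phi(\omega)=\Lambda(e^{-u(1+\omega)})/\Lambda(e^{-u})$. In \eqref{eq:Dk}, write $\Lambda(e^t)=e^{2Nt}\Lambda(e^{-t})$ and extract the coefficient on the circle $t=ue^{i\vartheta}$. With $\omega=e^{i\vartheta}-1$, this gives
\begin{equation*}
R_k=\int_{-\pi}^\pi\Phi(\omega)\nu(\vartheta)\,d\vartheta,\qquad \nu(\vartheta)=\frac{k!}{2\pi k^k}\exp\left(ke^{i\vartheta}-ik\vartheta\right).
\end{equation*}
Expanding the exponential, one finds
\begin{equation}\label{eq:numoments}
\int_{-\pi}^\pi\nu\,d\vartheta=1,\qquad\int_{-\pi}^\pi\omega\nu\,d\vartheta=0,\qquad\int_{-\pi}^\pi\omega^2\nu\,d\vartheta=-\frac1k.
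\end{equation}
Stirling's formula, together with \eqref{eq:product} and $|y(ue^{i\vartheta})|\le y(u)$, gives
\begin{equation}\label{eq:nubound}
|\nu(\vartheta)|\le C\sqrt k\,e^{-k(1-\cos\vartheta)},\qquad|\Phi(\omega)|\le e^{k(1-\cos\vartheta)/2}.
\end{equation}
Consequently $0<R_k\le C$, which proves the first assertion when $\cY_k>\sqrt k$.

Suppose now that $\cY_k\le\sqrt k$. On the disc $|\omega|\le\frac18$ we have $|\Phi(\omega)|\le e^{\cY_k|\omega|}$, and by Cauchy's estimates the first three derivatives of $\log\Phi$ are $O(\cY_k)$ there. Thus, on this disc,
\begin{equation*}
\Phi(\omega)=1+\Phi'(0)\omega+\tfrac12\Phi''(0)\omega^2+O\left(\cY_k^3|\omega|^3e^{\sqrt k|\omega|}\right),
\end{equation*}
with $\Phi''(0)=u^2Y(u)^2+O(\cY_k)$. The integral of the remainder against $|\nu|$ over $|\vartheta|\le\frac18$ is $O(\cY_k^3k^{-3/2})$. By \eqref{eq:nubound}, the range $|\vartheta|>\frac18$ contributes $O(\cY_k^2e^{-ck})$, both for $\Phi$ and for its Taylor polynomial. Now \eqref{eq:numoments} gives \eqref{eq:saddle}, and \eqref{eq:saddle} implies the first assertion.
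\end{proof}

Proposition \ref{prop:saddle} gives no positive lower bound for $R_k$ when $\cY_k$ is large. We deal with negative powers of $R_k$ by absorbing them into the weight.

\begin{prop}\label{prop:compare}
There is $C_0=C_0(\beta,a,b)$ with the following property. Let $w$ be an $H$-weight, let the real numbers $h_i$ satisfy $|J|+\sum_{i\in J}|h_i|\le H$, and let $k_*=\min_{i\in J}k_i\ge C_0H^2$. Then
\begin{equation*}
\E_w\left[\prod_{i\in J}R_{k_i}^{h_i}\right]=\exp\left(O\left(\frac{H^3}{k_*}\right)\right).
\end{equation*}
\end{prop}

\begin{proof}
Take $0\le\delta_i\le1/k_*$ and put $T_i=R_{k_i}+\delta_i$. By Proposition \ref{prop:saddle}, $|T_i-1|\le C_1\cY_{k_i}^2/k_*$ for some constant $C_1$.

\textbf{Step 1:} We show that for any $2H$-weight $w'$, and any $\lambda_i\ge0$ with $\sum_i\lambda_i\le H$,
\begin{equation}\label{eq:positive}
\E_{w'}\left[\prod_{i\in J}T_i^{\lambda_i}\right]=\exp\left(O(H^3/k_*)\right).
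\end{equation}
Let $Z=C_1k_*^{-1}\sum_i\lambda_i\cY_{k_i}^2$. By \eqref{eq:Ymoments}, $\|Z\|_p\le CH(H^2+p)/k_*$. The product in \eqref{eq:positive} is at most $e^Z$. Using $(H^2+p)^p\le2^p(H^{2p}+e^pp!)$ and taking $C_0$ large, we get
\begin{equation*}
\E_{w'}\left[e^Z\right]\le e^{CH^3/k_*}+\sum_{p\ge1}\left(\frac{CH}{k_*}\right)^p\le\exp\left(O(H^3/k_*)\right).
\end{equation*}

For the lower bound, let $\Omega$ be the event that $C_1\cY_{k_i}^2\le k_*/2$ for all $i\in J$, and let $P=\E_{w'}[\mathbf 1_\Omega]$. Apply Markov's inequality and \eqref{eq:Ymoments} with the moment of order $2p$, where $p=\lceil H\rceil$. For some constant $C_2$, and $C_0\ge4C_2$,
\begin{equation*}
1-P\le H\left(\frac{C_2H^2}{k_*}\right)^p\le\frac{C_2H^2}{k_*}\le\frac14.
\end{equation*}
On $\Omega$ the product is at least $e^{-2Z}$. By Jensen's inequality its expectation is at least $P\exp(-2\E_{w'}[Z]/P)$. This proves \eqref{eq:positive}.

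\textbf{Step 2:} Choose $\delta_i=0$ if $h_i\ge0$, and $\delta_i=\delta\in(0,1/k_*]$ if $h_i<0$. Each $T_i$ is a ratio of two polynomials of the kind considered in \eqref{eq:euler}, so $|x_j\partial_j\log T_i|\le1$. Hence
\begin{equation*}
w'=w\prod_{h_i<0}T_i^{h_i}
\end{equation*}
is a $2H$-weight; it is integrable because $T_i\ge\delta$ when $h_i<0$. Now
\begin{equation*}
\E_w\left[\prod_{i\in J}T_i^{h_i}\right]=\frac{\E_{w'}\left[\prod_{h_i\ge0}T_i^{h_i}\right]}{\E_{w'}\left[\prod_{h_i<0}T_i^{|h_i|}\right]}.
\end{equation*}
Step 1 applies to the numerator and to the denominator, uniformly in $\delta$. Let $\delta\downarrow0$ and use monotone convergence on the left.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:jacobi} and \ref{thm:factor}]
Take $t_i=k_i/(2N)$ and $w=F\prod_{i\in J}\Lambda(r_i)^{h_i}$. Then
\begin{equation}\label{eq:twofactors}
\E\left[F\prod_{i\in J}D_{k_i}^{h_i}\right]=\E[w]\;\E_w\left[\prod_{i\in J}R_{k_i}^{h_i}\right].
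\end{equation}
Apply Proposition \ref{prop:inside} to the first factor and Proposition \ref{prop:compare} to the second.
\end{proof}

From here on we return to the two groups, so that $\beta=2$ and $a=b=\pm\frac12$. For Theorem \ref{thm:uniform} we need the fixed-order limit on the whole range \eqref{eq:range}. We use the classical hard edge limit (see \cite{Forrester,HolcombMoreno}): if $x_1<x_2<\cdots$ are the ordered points of $\mu_N^{(2,\alpha,b)}$, where $\alpha,b>-1$ are fixed, then for every $n$,
\begin{equation}\label{eq:hardedge}
\left(4N^2x_1,\ldots,4N^2x_n\right)\xrightarrow[N\to\infty]{d}(B_1,\ldots,B_n),
\end{equation}
and $0<B_1<B_2<\cdots\to\infty$ almost surely.

\begin{prop}\label{prop:fixed}
Fix $\bk$ and $\bh$, and assume \eqref{eq:range}. Then $\mathfrak L_N(\bk,\bh)$ is finite for every $N$, and
\begin{equation*}
\lim_{N\to\infty}\frac{\mathfrak L_N(\bk,\bh)}{N^{s^2/2+as+\sum_ik_ih_i}}=\mathfrak c(\bk,\bh)\in(0,\infty).
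\end{equation*}
\end{prop}

\begin{proof}
Constants in this proof may depend on $\bk$ and $\bh$. By \eqref{eq:range}, $\alpha=s+a>-1$. Let $\E'$ denote expectation under $\mu_N^{(2,\alpha,a)}$, and let $\rho_{k,N}=2^kD_k/D_0$. Then
\begin{equation*}
\mathfrak L_N(\bk,\bh)=N^{\sum_ik_ih_i}\,\E[\Lambda(1)^s]\;\E'\left[\prod_{i=1}^m\rho_{k_i,N}^{h_i}\right].
\end{equation*}
In view of \eqref{eq:KS}, it suffices to prove convergence in distribution and uniform integrability of the last product.

For $L\ge1$, choose $t>0$ with $y(t)=L/N^2$. Then $t\in S$ and $\sinh t\ge2\sqrt L/N$. Proposition \ref{prop:rigid}, applied to $\mu_N^{(2,\alpha,a)}$ with $w=1$, gives
\begin{equation*}
\E'\Bigg[\sum_{j:\,N^2x_j>L}\frac1{N^2x_j}\Bigg]\le\frac2{N^2}\,\E'\Bigg[\sum_j\frac1{x_j+y}\Bigg]=\frac{4\,\E'[N+Y(t)]}{N^2\sinh t}\le\frac C{\sqrt L}.
\end{equation*}
Together with \eqref{eq:hardedge}, this shows that the sequence $(1/(4N^2x_j))_j$, ordered and padded with zeros, converges in distribution in $\ell^1$ to $(1/B_j)_j$. The functions $e_n$ are continuous on $\ell^1$, and $4N^2y(z/N)\to z^2$ coefficientwise. By \eqref{eq:Dk}, the variables $\rho_{k,N}$ therefore converge jointly in distribution to the $\rho_k(\alpha)$.

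Next, $\rho_{k,N}/k!$ is the coefficient of $z^k$ in $\Lambda(e^{z/N})/\Lambda(1)$. All coefficients of this series are at least those of $e^z$, so
\begin{equation*}
1\le\rho_{k,N}\le k!\,W_N,\qquad W_N=\frac{\Lambda(e^{1/N})}{\Lambda(1)}=\frac{e^2\Lambda(e^{-1/N})}{\Lambda(1)}.
\end{equation*}
Thus the product is at most $CW_N^{h_+}$, where $h_+=\sum_{i\ge1}\max(h_i,0)$. Condition \eqref{eq:range} says that $s-h_+>-1-a$, so we may choose $p>h_+$ with $s-p>-1-a$. Proposition \ref{prop:inside}, with $F=D_0^{s-p}$ and the single point $t=1/N$, gives
\begin{equation*}
\E'[W_N^p]\le CN^{(a+s-p)p+p^2/2}\,\frac{\E[\Lambda(1)^{s-p}]}{\E[\Lambda(1)^s]}.
\end{equation*}
By \eqref{eq:KS} the right side is bounded in $N$. This proves finiteness and uniform integrability. The limit is positive because $1\le\rho_k(\alpha)<\infty$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
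Write
\begin{equation*}
Q_N(\bk,\bh)=\frac{\mathfrak L_N(\bk,\bh)}{\Theta_N(\bk,\bh)\,N^{s^2/2+as+\sum_ik_ih_i}}.
\end{equation*}
By Proposition \ref{prop:fixed}, $Q_N(\bk,\bh)\to\mathfrak c(\bk,\bh)$ for each fixed $\bk$. If the theorem were false, there would be a sequence of pairs $(N,\bk)$, with $N\to\infty$, along which $Q_N/\mathfrak c$ stays away from $1$. After passing to a subsequence, each $k_i$ is either constant ($i\in I$) or tends to infinity ($i\in J$). The set $J$ is non-empty by Proposition \ref{prop:fixed}. The exponents $\bh_I$ also satisfy \eqref{eq:range}, so $\mathfrak L_N(\bk_I,\bh_I)<\infty$ and Theorem \ref{thm:factor} applies once $k_*$ is large.

Let $s_J=s-s_I$, and let $\bk^\circ$ be obtained from $\bk$ by replacing the orders in $I$ by zero. Since $(1-e^{-t})^{-1}=\Theta(t)/t$, the right side of \eqref{eq:factor} equals
\begin{equation*}
e^\eta\,\mathcal A(\bk,\bh)\,\Theta_N(\bk^\circ,\bh)\,N^{s_J^2/2+(s_I+a)s_J+\sum_{i\in J}k_ih_i},
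\end{equation*}
where $\mathcal A(\bk,\bh)>0$ does not involve $N$. The function $\log\Theta$ is Lipschitz on $[0,\infty)$. So, for all $N$ and all large $k_*$,
\begin{equation*}
Q_N(\bk,\bh)=Q_N(\bk_I,\bh_I)\,\mathcal A(\bk,\bh)\exp\left(O\left(\frac1{k_*}+\frac1N\right)\right),
\end{equation*}
with an implied constant depending only on $\bh$ and $K$. Holding $\bk$ fixed and letting $N\to\infty$ in this relation gives $\mathfrak c(\bk,\bh)=\mathfrak c(\bk_I,\bh_I)\mathcal A(\bk,\bh)e^{O(1/k_*)}$. Dividing the two relations,
\begin{equation*}
\frac{Q_N(\bk,\bh)}{\mathfrak c(\bk,\bh)}=\frac{Q_N(\bk_I,\bh_I)}{\mathfrak c(\bk_I,\bh_I)}\exp\left(O\left(\frac1{k_*}+\frac1N\right)\right).
\end{equation*}
Along our subsequence the right side tends to $1$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{thm:factor} with $\bk=(0,k)$, $\bh=(s-h,h)$ and $I=\{0\}$. Together with \eqref{eq:KS}, this gives the first formula. For the second, take $s=\alpha-a$ and let $N\to\infty$ in \eqref{eq:factor} with $k$ fixed. By Proposition \ref{prop:fixed},
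\begin{equation*}
g(s)\,\E\left[\rho_k(\alpha)^h\right]=g(s-h)\,2^{h(k+s-h)}\,k^{h^2/2-\alpha h}\,e^{O(1/k)}.
\end{equation*}
It remains to insert the definition of $g$.
\end{proof}

\section{Proof of Theorem \ref{thm:crossover}}

We evaluate the two factors in \eqref{eq:twofactors} more precisely. Put
\begin{equation*}
u=\frac k{2N},\qquad w_\lambda=\Lambda(1)^{h_0}\Lambda(e^{-u})^{\lambda h_1}.
\end{equation*}
Here $u\to0$ and $K=0$. We take $H$ to be a constant multiple of $k^{1/3}$ with $H\ge2+h_0+2|h_1|$, and constants may now depend on this multiple. By \eqref{eq:exact}, \eqref{eq:twofactors} and the substitution $t=uv$,
\begin{equation}\label{eq:eta}
\eta=\frac{h_1}k\int_0^1\int_1^\infty(uv)^2\,\E_{w_\lambda}[\mathcal E_\lambda(uv)]\,\frac{dv}{v^2}\,d\lambda+\log\E_{w_1}\left[R_k^{h_1}\right].
\end{equation}
Both terms are governed by the following law of large numbers.

\begin{prop}\label{prop:lln}
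Fix $\lambda\in[0,1]$ and $v\ge1$, and let $f_\lambda(v)=\sigma+\lambda\gamma v/(1+v)$. Under the assumptions of Theorem \ref{thm:crossover},
\begin{equation*}
\E_{w_\lambda}\left[\left(k^{-1/3}X(uv)+f_\lambda(v)\right)^2\right]\longrightarrow0.
\end{equation*}
\end{prop}

\begin{proof}
Let $t=uv$ and take $\phi=Y(t)+\mathfrak m_\lambda(t)$ in \eqref{eq:loop}. By \eqref{eq:decomp},
\begin{equation*}
2N\|\phi\|_2^2\le\|\mathcal E_\lambda(t)\|_2\,\|\phi\|_2+\E_{w_\lambda}|V_tY(t)|.
\end{equation*}
Since $Nt\ge k/2$, the bound \eqref{eq:Ebound} gives $\|\mathcal E_\lambda(t)\|_2\le CN/t$. By \eqref{eq:VX} and Proposition \ref{prop:rigid},
\begin{equation*}
\E_{w_\lambda}|V_tY(t)|\le\frac{C(N+H/t)}{t^2}\le\frac{CN}{t^2}.
\end{equation*}
Hence $\|\phi\|_2\le C/t$. As $t\to0$, this gives $\|X(t)+\mathfrak m_\lambda(t)\sinh t\|_2\le C$. Finally, $k^{-1/3}\mathfrak m_\lambda(t)\sinh t\to f_\lambda(v)$ by the definition of $\mathfrak m_\lambda$.
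\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crossover}]
In the present case $\kappa=0$ and $F=D_0^{h_0}$, so
\begin{equation*}
\mathcal E_\lambda(t)=\frac{X(t)^2}{\sinh^2t}+\frac{(a+h_0)X(t)}{2y(t)}+\frac{aX(t)}{2(1+y(t))}+\lambda h_1\frac{X(u)-X(t)}{2(y(u)-y(t))}.
\end{equation*}
Fix $\lambda$ and $v>1$, and let $t=uv$. Proposition \ref{prop:lln} and $y(t)\sim t^2/4$ show that $k^{-2/3}t^2\,\E_{w_\lambda}[\mathcal E_\lambda(t)]$ converges to
\begin{multline*}
f_\lambda(v)^2-2\sigma f_\lambda(v)+2\lambda\gamma v^2\,\frac{f_\lambda(v)-f_\lambda(1)}{1-v^2}\\
=\left(f_\lambda(v)-\sigma\right)^2-\sigma^2-\frac{\lambda^2\gamma^2v^2}{(1+v)^2}=-\sigma^2.
\end{multline*}
By \eqref{eq:Ebound}, this quantity is bounded uniformly in $v$ and $\lambda$. So, by dominated convergence, the first term of \eqref{eq:eta} tends to $-\gamma\sigma^2$.

For the second term we work under $w_1$. By \eqref{eq:Ymoments}, the variables $k^{-1/3}\cY_k$ are tight. Therefore \eqref{eq:saddle} applies with probability tending to one, and its error term multiplied by $k^{1/3}$ tends to zero in probability. Proposition \ref{prop:lln} with $\lambda=v=1$ then gives $k^{1/3}(R_k-1)\to-\frac12(\sigma+\gamma/2)^2$ in probability. Consequently,
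\begin{equation*}
R_k^{h_1}\longrightarrow\exp\left(-\frac\gamma2\left(\sigma+\frac\gamma2\right)^2\right)
\end{equation*}
in probability. By Proposition \ref{prop:compare}, $\E_{w_1}[R_k^{2h_1}]$ is bounded for large $k$, so the expectations converge as well. Adding the two limits in \eqref{eq:eta} completes the proof.
\end{proof}

\end{document}
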